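# The Exponential Price of Softmax in Calibrated Learning to Defer

Claude

*Autonomous unpublished manuscript*

## Abstract

A system that learns to defer should choose well between its own prediction and an expert's, and should report how likely each is to be right. The asymmetric softmax of Cao et al. does both with one score vector: the largest score gives the decision, and a softmax gives the class probabilities. We show that this combination can be exponentially expensive to represent. Suppose that the labels follow a $K$-class logistic model and that the expert has constant accuracy. Then a one-hidden-layer network needs path norm $e^{\Omega(\sqrt K)}$ to meet both requirements, whatever surrogate loss and expert-accuracy estimator are used. The exponent is tight up to logarithmic factors. We then construct a link without softmax that keeps the exact range, maxima preservation, consistency and regret transfer bound of the asymmetric softmax. With this link, polynomial width and norm suffice for the same problem.

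## 1 Introduction

In **L**earning to **D**efer (L2D) [4], a model either predicts one of $K$ classes or passes the input to an expert. A standard approach learns $K+1$ scores, one for each action, and takes the action with the largest score. Mozannar and Sontag [2] gave a consistent softmax surrogate of this kind. Verma and Nalisnick [3] observed that its estimate of the expert's accuracy can exceed one.

Cao, Mozannar, Feng, Wei and An [1] traced this defect to the symmetry of the loss. Their *asymmetric softmax* keeps the ordinary softmax on the class scores and normalizes the last score differently. Its estimates are always valid, and the largest estimate belongs to the largest score. They concluded that softmax is a sound parametrization for L2D.

These guarantees compare a model with the best measurable scoring function. They do not say how large a model must be to come close to it. Can a softmax parametrization give accurate probabilities and correct decisions with a small model, at least when the labels themselves come from a softmax?

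For networks with one hidden layer, the answer is no, and no change to the deferral coordinate or to the loss can help. Our contributions are as follows.

- In Section 3 we prove an $e^{\Omega(\sqrt K)}$ lower bound on the norm of any such network that reads class probabilities through softmax and acts by its largest score. Below this norm, the surrogates of [1] and [2] have excess risk bounded away from zero.
- We show that the asymmetric softmax attains the bound, up to a factor $\log^{3/2}K$ in the exponent.
- In Section 4 we introduce the *inverse-gap link*. It is bounded, maxima-preserving and consistent, and it represents the same problem with polynomial width and norm.
- We give its regret transfer bound and a polynomial sample complexity bound.

| Parametrization | Softmax class estimates | Acts by largest score | Norm for the logistic model |
|---|---|---|---|
| Separate heads [6] | yes | no | $O(K)$ |
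| Any with both properties | yes | yes | $e^{\Omega(\sqrt K)}$ |
| Asymmetric softmax [1] | yes | yes | $e^{\tilde\Theta(\sqrt K)}$ |
| Inverse-gap link | no | yes | $K^{O(1)}$ |

*Table 1. The cost of a small constant error when the logits are bounded by $4K^3$.*

## 2 Preliminaries

This section fixes the setting and reviews earlier work. We write $\mathrm{sm}$ for softmax, $\mathrm{lse}$ for log-sum-exp and $\varsigma$ for the logistic function. Relative entropy is $\mathrm{KL}$, and $\mathrm{kl}$ is its binary version. Logarithms are natural, $K\ge2$, and $C$ denotes an absolute constant that may change between uses.

### 2.1 Problem Setting

Let $Y,M\in[K]$ be the label and the expert's prediction. Put
$$\eta_y(x)=\Pr(Y=y\mid x),\qquad q(x)=\Pr(M=Y\mid x),\qquad p=(\eta,q)\in\Delta^K\times[0,1].$$
A scoring function $g:\mathcal X\to\mathbb R^{K+1}$ takes an action $\hat a\in\arg\max_a g_a(x)$, where action $K+1$ is deferral. Its excess 0-1-deferral risk is $\mathbb E[\max_a p_a-p_{\hat a}]$.

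We study the **logistic model** with range $R\ge1$:
$$\mathcal X_R=[-R,R]^{K+1},\qquad \eta(x)=\mathrm{sm}(x_{1:K}),\qquad q(x)=\varsigma(x_{K+1}).\tag{1}$$
Here the features are already the true logits. A **network** is a function
$$g(x)=\sum_{j=1}^W c_j\,\sigma(\langle w_j,x\rangle+b_j),\qquad c_j\in\mathbb R^{K+1},$$
where $\sigma$ is a fixed 1-Lipschitz activation with $|\sigma(0)|\le1$. Its width is $W$, and its path norm is $\sum_j\|c_j\|_\infty(1+|b_j|+\|w_j\|_1)$. Let $\mathcal G_B$ be the convex set of networks of any width and path norm at most $B$. Norms of this kind control Rademacher complexity [18], and hence the estimation error bound of [1].

### 2.2 Softmax Surrogates and Their Probability Estimators

A *link* is a map $\psi=(\hat\eta,\hat q):\mathbb R^{K+1}\to\Delta^K\times[0,1]$. It is *maxima-preserving* if $\arg\max_a\psi_a(u)=\arg\max_a u_a$ for all $u$. Its loss is
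$$L_\psi(u,y,m)=-\log\hat\eta_y-\mathbf 1[m=y]\log\hat q-\mathbf 1[m\ne y]\log(1-\hat q).\tag{2}$$
If $\psi$ maps onto the relative interior of $\Delta^K\times[0,1]$, the conditional excess risk is
$$\mathcal E_\psi=\mathrm{KL}(\eta\|\hat\eta)+\mathrm{kl}(q\|\hat q).\tag{3}$$
The asymmetric softmax [1] is the maxima-preserving link
$$\hat\eta=\mathrm{sm}(u_{1:K}),\qquad \hat q=\varsigma(u_{K+1}-N(u)),\qquad N(u)=\log\Big(\sum_{y\le K}e^{u_y}-\max_{y\le K}e^{u_y}\Big).\tag{4}$$
We denote its conditional excess risk by $\mathcal E_{\rm as}$. The surrogate of [2] has conditional excess risk
$$\mathcal E_{\rm ce}=(1+q)\,\mathrm{KL}\big(p/(1+q)\,\big\|\,\mathrm{sm}(u)\big).$$
It also estimates $\eta$ by $\mathrm{sm}(u_{1:K})$.

### 2.3 Known Costs of Sharing One Score Vector

The closest work is that of Mao, Mohri and Zhong [5]. They give a two-class abstention problem that a linear predictor and a linear rejector solve, but three linear scores do not. They note that the conversion to scores introduces a maximum. Their example is solved by a network of constant size.

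Liu et al. [7] study underfitting with many experts. Montreuil et al. [6] show that (4) couples class and expert gradients. They propose separate softmax and sigmoid heads whose probabilities are compared at decision time. Such heads represent (1) by $g(x)=x$, but they give up the largest-score rule. These works do not bound network size or norm from below.

Depth separations, such as those of Eldan and Shamir [8] and, for the maximum function, Safran, Reichman and Valiant [9], concern the approximation of a prescribed function. In our problem no score is prescribed, and the deferral score only has to fall on the correct side of the others.

## 3 Problem with Softmax for L2D with Probability Estimation

We measure the two requirements separately. The error of the class probabilities is
$$\kappa(g,x)=\mathrm{KL}\big(\eta(x)\,\|\,\mathrm{sm}(g_{1:K}(x))\big).$$
Call $x$ *clear* if some action $a^*$ has $p_{a^*}\ge p_a+1/6$ for every $a\ne a^*$. The *wrong-side margin* is
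$$\mu(g,x)=\max_a g_a(x)-g_{a^*}(x)$$
on clear inputs, and zero elsewhere. It vanishes whenever $g$ takes the best action, by however small or large a margin. When $q=1/2$, an input is clear exactly if $\max_y\eta_y\le1/3$ or $\max_y\eta_y\ge2/3$.

**Theorem 1** (Lower bound for every softmax parametrization). Let $\varepsilon_0=10^{-6}$. Let $K$ exceed an absolute constant, and put $R=4K^3$ and $B=e^{\sqrt K/200}$. There is a distribution $\mathcal D$ on $\{x\in\mathcal X_R:x_{K+1}=0\}$ such that, in model (1),
$$\mathbb E_{\mathcal D}\big[\kappa(g,x)+\mu(g,x)/K^2\big]\ge\varepsilon_0\qquad\text{for every }g\in\mathcal G_B.$$
In particular, a network in $\mathcal G_B$ that acts correctly on all clear inputs has excess cross-entropy at least $\varepsilon_0$ on the labels.

The proof is in Appendix A. The expert has accuracy $1/2$ on the support of $\mathcal D$, so the optimal decision is Chow's rule [20]. The theorem assumes nothing about how the network is trained or how it estimates $q$.

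The difficulty is that softmax allows any function of $x$ to be added to all scores, and it barely constrains the scores of unlikely classes. We let each class define its own deferral threshold, $x_y+g_{K+1}-g_y$. After averaging over noise, these thresholds become low-degree polynomials. Softmax forces the thresholds of two likely classes to agree, so they can be glued into one polynomial. The largest-score rule then forces this polynomial to oscillate with exponentially growing amplitude.

The proof uses symmetrization [10, 21] and the usual discrete form of Markov's inequality [11]. The oscillation step adapts Beigel's argument for ODD-MAX-BIT [12]. The passage from polynomial lower bounds to network lower bounds is in the spirit of [13, 14]. The gluing step is the part that is specific to softmax.

**Why the bound concerns norm.** Take $g_y=x_y$ for $y\le K$, and
$$g_{K+1}=\Lambda\Big(\tfrac25\sum_{i,j\le K}e^{x_i+x_j}-\sum_{i\le K}e^{2x_i}\Big).$$
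On clear inputs with $q=1/2$, we have $\|\eta\|_2^2\le1/3$ or $\|\eta\|_2^2\ge4/9$. Hence $\kappa=\mu=0$ whenever $q=1/2$, for a suitable $\Lambda=e^{O(R)}$. This remains true if each exponential is approximated to relative error $1\%$ by $O(R)$ ReLUs. So polynomial width is enough if exponential weights are allowed. The example also shows that the two requirements do not force a network to approximate the maximum or log-sum-exp.

Both softmax surrogates control $\kappa$ and $\mu$, which gives the following consequence.

**Corollary 1** (Approximation error of the softmax surrogates). In the setting of Theorem 1, every $g\in\mathcal G_B$ satisfies
$$\mathbb E_{\mathcal D}\,\mathcal E_{\rm as}\ge\varepsilon_0/2\qquad\text{and}\qquad\mathbb E_{\mathcal D}\,\mathcal E_{\rm ce}\ge\varepsilon_0/2.$$

The proof is in Appendix B. Thus the regret transfer bound of [1] cannot certify a vanishing regret over $\mathcal G_B$, even with unlimited data. The next result shows that $\sqrt K$ is the right exponent.

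**Theorem 2** (Near-optimality of the asymmetric softmax). For $0<\varepsilon\le1/2$, there is a ReLU network of width and path norm at most
$$\exp\big(C\sqrt K\log^{3/2}(KR/\varepsilon)\big)$$
that has $\kappa=\mu=0$ and $\mathcal E_{\rm as}\le\varepsilon$ at every input of model (1).

The proof is in Appendix C. Together, the two theorems show that a softmax parametrization can improve on (4) by at most logarithmic factors in the exponent.

## 4 A Consistent Surrogate with a Bounded Estimator and Polynomial Cost

One might blame Theorem 1 on the largest-score rule alone. This section shows that the rule can be kept if softmax is replaced.

### 4.1 Formulation with the Inverse-Gap Link

In model (1), the reciprocal $1/\eta_y=\sum_{i\le K}e^{x_i-x_y}$ is a short sum of ridge functions. We therefore let score gaps encode differences of reciprocal probabilities.

**Definition 1** (Inverse-gap link). For $u\in\mathbb R^{K+1}$, let $\psi^{\rm ig}(u)=(\hat\eta,\hat q)$ be the solution of
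$$\frac1{\hat\eta_y}=\frac1{\hat q}+(1-\hat q)(u_{K+1}-u_y)\quad(y\in[K]),\qquad \sum_{y\le K}\hat\eta_y=1,\tag{5}$$
with all $\hat\eta_y>0$ and $0<\hat q<1$. Write $L_{\rm ig}$ and $\mathcal E_{\rm ig}$ for (2) and (3) with this link.

The class probabilities have the form of inverse gap weighting, which comes from contextual bandits [16, 17]. In (5), both its normalizing constant and its rate are tied to the expert estimate. This is what keeps that estimate inside $(0,1)$ without clipping.

**Proposition 1** (Properties of $\psi^{\rm ig}$).

(i) *(Exact range)* System (5) has exactly one such solution, which can be found by bisection on $\hat q$. The link is real-analytic and maps onto the relative interior of $\Delta^K\times[0,1]$.

(ii) *(Order preservation)* For all $a,b\in[K+1]$, we have $\psi^{\rm ig}_a(u)>\psi^{\rm ig}_b(u)$ if and only if $u_a>u_b$.

(iii) *(Regularity)* On $\{\|u\|_\infty\le A\}$, the loss $L_{\rm ig}$ is at most $2\log(K+4A)$ and is $12(K+A)$-Lipschitz for $\|\cdot\|_\infty$.

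**Theorem 3** (Polynomial representation). For $0<\varepsilon\le1/2$, there is a ReLU network of width and path norm at most $(KR/\varepsilon)^C$ that has $\mathcal E_{\rm ig}\le\varepsilon$ at every input of model (1).

The proofs are in Appendices D and E. Corollary 1 and Theorem 3 use the same data model, architecture, decision rule and logarithmic loss (2). Only the link differs.

### 4.2 Regret Transfer and Estimation Error Bounds

The regret transfer bound of [1] carries over, with the same constant, by their approach through Pinsker's inequality.

**Proposition 2** (Consistency). For any distribution and any scoring function $g$, the excess 0-1-deferral risk of $g$ and the excess classification error of $g_{1:K}$ are both at most $\sqrt{2\,\mathbb E\,\mathcal E_{\rm ig}}$.

In particular, for $\varepsilon<1/72$ the network of Theorem 3 acts correctly on every clear input.

**Corollary 2** (Polynomial sample complexity). Consider model (1) with any distribution of $x$. Let $B=(KR/\varepsilon)^C$ be as in Theorem 3, and let $\hat g$ minimize the empirical $L_{\rm ig}$-risk over ReLU networks in $\mathcal G_B$ to within $\varepsilon$. With $\mathrm{poly}(K,R,1/\varepsilon,\log(1/\delta))$ independent samples, $\hat g$ satisfies $\mathbb E\,\mathcal E_{\rm ig}\le3\varepsilon$ with probability at least $1-\delta$.

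Both proofs are in Appendix F.

## 5 Conclusion

Softmax class probabilities and deferral by the largest score are each cheap in the logistic model. Together they cost $e^{\tilde\Theta(\sqrt K)}$ for networks with one hidden layer. The asymmetric softmax is nearly optimal among parametrizations that have both properties. The inverse-gap link keeps its statistical guarantees and reduces the cost to a polynomial. Appendix G states the limits of these results.

## A Proof of Theorem 1

Write $\varepsilon=\varepsilon_0$ and set
$$d=\lfloor\sqrt K/45\rfloor,\quad k=2d,\quad \nu=49k^2,\quad n=5\nu,\quad H=2K^2,\quad \lambda=\lceil\log 2K\rceil.$$
Then $n=980d^2\le K/2$ and $4nH\le R$. Since $\log(4/3)/45>1/200$, for large $K$ we also have
$$3(K+1)RB\,(3/4)^d\le\varepsilon,\qquad \lambda\le H/8,\qquad d\lambda\nu\le H/2.\tag{6}$$

A *state* is a vector $\ell\in\{0,\dots,H\}^n$. We call its coordinates *slots* and their values *levels*. Its histogram $s=s(\ell)$ has entries $s_h=|\{i:\ell_i=h\}|$, and its *top* is $\max_i\ell_i$.

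Each state defines a random input $X$. Draw a uniform permutation $\pi$ of $[K]$, and put $X_{\pi(i)}=\ell_i$ for $i\le n$. For $n<i\le K$, draw $X_{\pi(i)}$ independently and uniformly from $[-R,0]$. Put $X_{K+1}=0$. Write $\mathbb E_\ell$ for the resulting expectation.

Fix $g\in\mathcal G_B$ and define
$$V_i(\ell)=\mathbb E_\ell\big[g_{K+1}(X)-g_{\pi(i)}(X)\big].$$
By symmetry, $V_i(\ell)$ depends only on $\ell_i$ and $s(\ell)$.

### A.1 From networks to polynomials

**Lemma 1.** We have $|V_i|\le6RB$. There are real polynomials $Q_1,\dots,Q_H$ on $\mathbb R^{H+1}$, of degree at most $k$, such that
$$|Q_h(s(\ell))-h-V_i(\ell)|\le\varepsilon\qquad\text{whenever }\ell_i=h.$$

*Proof.* **Fourier expansion.** Consider a unit with $w\ne0$ and put $A=R\|w\|_1$. Extend $t\mapsto\sigma(t+b)$ from $[-A,A]$ by reflection to a 1-Lipschitz function of period $4A$. Its Fourier coefficients satisfy $|a_0|\le1+|b|+A$ and, by Parseval, $\sum_j(\pi j/2A)^2|a_j|^2\le1$. Cauchy–Schwarz gives $\sum_{j\ne0}|a_j|\le2A$. Units with $w=0$ are constant. Summing over units, each coordinate of $g$ has an expansion on $\mathcal X_R$ of the form
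$$g_a(x)=\sum_\omega\alpha_{a,\omega}e^{\mathrm i\langle\omega,x\rangle},\qquad\sum_\omega|\alpha_{a,\omega}|\le3RB.$$
This proves the bound on $V_i$.

**One frequency.** Let $\mathcal J$ be the span of the functions of $\ell$ that depend on at most $k$ slots. For a fixed frequency $\omega$,
$$\mathbb E_\ell\big[e^{\mathrm i\langle\omega,X\rangle}\mid\pi\big]=\rho_\pi\exp\Big(\mathrm i\sum_{i\le n}\omega_{\pi(i)}\ell_i\Big).\tag{7}$$
Here $\rho_\pi$ is a product of characteristic functions of the uniform coordinates, and it does not depend on $\ell$. Call a class $y$ *heavy* if $|\omega_y|\ge4/R$. Each heavy class with $\pi^{-1}(y)>n$ contributes to $\rho_\pi$ a factor of modulus at most $2/(R|\omega_y|)\le1/2$.

Suppose that at least $d$ classes are heavy, and fix $d$ of them. Their positions form a uniform $d$-subset $S$ of $[K]$. Put $\beta_i=1$ for $i\le n$ and $\beta_i=1/2$ otherwise. Maclaurin's inequality gives
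$$\mathbb E|\rho_\pi|\le\mathbb E\prod_{i\in S}\beta_i\le\Big(\frac1K\sum_i\beta_i\Big)^d\le(3/4)^d.$$
In this case we approximate (7) by zero.

Suppose instead that fewer than $d$ classes are heavy. The other classes contribute at most $4nH/R\le1$ to the phase in (7), in absolute value. Replace the exponential of their contribution by its Taylor polynomial of degree $d$. The error is at most $1/(d+1)!\le(3/4)^d$. Each resulting term depends on at most $2d$ slots.

In both cases, (7) is approximated by a member of $\mathcal J$, and the uniform error averaged over $\pi$ is at most $(3/4)^d$.

**Summation and symmetrization.** Write $g_{\pi(1)}=\sum_y\mathbf 1[\pi(1)=y]\,g_y$ and sum the approximations over frequencies and coordinates. The space $\mathcal J$ is finite-dimensional, hence closed. By (6), $V_1$ is uniformly within $\varepsilon$ of some $F\in\mathcal J$. Take the real part of $F$ and average it over permutations of slots $2,\dots,n$. This does not increase the error.

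Now fix $\ell_1=h$. Before averaging, $F$ is a linear combination of indicators that prescribe the levels of at most $k$ other slots. The average of such an indicator is a constant times a product of falling factorials of the entries of $s-\mathbf e_h$, of total degree at most $k$. Adding $h$ to the resulting polynomial gives $Q_h$. ∎

**Lemma 2.** Let $P$ be a real univariate polynomial of degree at most $k$.

(a) $|P(0)|\le2\max_{j\in[\nu]}|P(j)|$.

(b) If $P(0)<0\le P(j)$ for all $j\in[\nu]$, then $P(j)\ge24|P(0)|$ for some $j\in[\nu]$.

*Proof.* Let $A=\max_{j\in\{0,\dots,\nu\}}|P(j)|$ and $D=\max_{[0,\nu]}|P'|$. Markov's inequality gives
$$D\le\frac{2k^2}{\nu}\max_{[0,\nu]}|P|\le\frac2{49}\Big(A+\frac D2\Big).$$
Hence $|P(1)-P(0)|\le D\le A/24$.

For (a), only the case $A=|P(0)|$ needs checking, and then $|P(1)|\ge\frac{23}{24}|P(0)|$. For (b), we get $A\ge24|P(0)|$, so the maximum is attained at some $j\ge1$. ∎

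### A.2 Gluing the thresholds

The polynomial $Q_h$ describes the network only on states that occupy level $h$. The next lemma shows that the single polynomial $Q_H$ describes the top slot even when level $H$ is empty.

**Lemma 3.** Suppose that $\mathbb E_\ell\,\kappa\le\varepsilon$ for every state. If a state has histogram $s$, top $t\ge1$ and $s_0\ge2\nu$, then
$$|Q_H(s)-Q_t(s)|\le60\sqrt\varepsilon\,H.$$

*Proof.* Put $\hat\eta=\mathrm{sm}(g_{1:K})$. For any state $\ell$, define
$$U(\ell)=\mathbb E_\ell\big[g_{K+1}-\mathrm{lse}(g_{1:K})+\mathrm{lse}(X_{1:K})\big].$$
The form of softmax gives
$$\ell_i+V_i(\ell)-U(\ell)=\mathbb E_\ell\log\frac{\eta_{\pi(i)}}{\hat\eta_{\pi(i)}}.\tag{8}$$
From $\log z\le z-1$ and Pinsker's inequality,
$$\sum_y\eta_y\Big|\log\frac{\eta_y}{\hat\eta_y}\Big|\le\kappa+2\sum_y(\hat\eta_y-\eta_y)_+\le\kappa+\sqrt{2\kappa}.$$
By Jensen's inequality, the expectation of the right side is at most $2\sqrt\varepsilon$.

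Put $Z(\ell)=K-n+\sum_ie^{\ell_i}$. Then $\eta_{\pi(i)}\ge e^{\ell_i}/Z(\ell)$ always. The left side of (8) is the same for all $s_h$ slots at level $h$. Its absolute value is therefore at most $2\sqrt\varepsilon\,Z(\ell)/(s_he^h)$. With Lemma 1 and $Z(\ell)\ge s_he^h$, we obtain
$$|Q_h(s(\ell))-U(\ell)|\le3\sqrt\varepsilon\,\frac{Z(\ell)}{s_he^h}\qquad\text{whenever }h\ge1\text{ and }s_h\ge1.\tag{9}$$

Now take the state in the statement and fix $t\le h<H$. For $j\in[\nu]$, move $j$ slots from level $0$ to level $h$, and another $j$ from level $0$ to level $h+1$. The new histogram is
$$s^{(j)}=s+j(\mathbf e_h+\mathbf e_{h+1}-2\mathbf e_0).$$
The new value of $Z$ is at most $Ke^t+4je^h$, and both levels hold at least $j$ slots. Applying (9) at both levels gives
$$\big|Q_{h+1}(s^{(j)})-Q_h(s^{(j)})\big|\le6\sqrt\varepsilon\,(4+Ke^{t-h}).$$
The difference is a polynomial in $j$ of degree at most $k$. Lemma 2(a) therefore yields
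$$|Q_{h+1}(s)-Q_h(s)|\le12\sqrt\varepsilon\,(4+Ke^{t-h}).$$
Summing over $h$ gives at most $12\sqrt\varepsilon\,(4H+2K)\le60\sqrt\varepsilon\,H$. ∎

### A.3 Forcing oscillation

Suppose, for a contradiction, that
$$\mathbb E_\ell[\kappa+\mu/K^2]\le\varepsilon\qquad\text{for every state }\ell.\tag{10}$$
Write $Q(\ell)=Q_H(s(\ell))$. From now on the last $2\nu$ slots stay at level $0$. If slot $i$ is at the top level $t\ge1$, Lemmas 1 and 3 give
$$|Q(\ell)-t-V_i(\ell)|\le0.06H+\varepsilon.\tag{11}$$

Call a state *peaked* if one slot $i$ exceeds all others by at least $\lambda$. Then $\eta_{\pi(i)}\ge2/3$ always, so $V_i\le\mathbb E_\ell\,\mu\le\varepsilon K^2$.

Call a state *tied* if at least three slots are at the top. Then $\max_y\eta_y\le1/3$ always, so deferral is the best action. Hence $V_i\ge-\varepsilon K^2$ for each top slot $i$.

By (11),
$$Q\le t+H/8\ \text{ on peaked states},\qquad Q\ge t-H/8\ \text{ on tied states}.\tag{12}$$

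From a state with top $t$ we use two kinds of move, each indexed by $z\in\{0,1\}^\nu$.

- A *tie move* to a level $\tau>t$ raises slots $3i-2,\,3i-1,\,3i$ to $\tau$ whenever $z_i=1$. Every $z\ne0$ gives a tied state.
- A *peak move* raises slot $i$ to $t+\lambda i$ whenever $z_i=1$. Every $z\ne0$ gives a peaked state.

For either move, the histogram is affine in $z$, so $Q$ has degree at most $k$ in $z$. Its average over all $z$ of Hamming weight $j$ is thus a polynomial $\bar Q(j)$ of degree at most $k$. The value $\bar Q(0)$ is the current value of $Q$.

Start from the peaked state $(\lambda,0,\dots,0)$, where $Q\le H/4$. Make a tie move to level $H/2$. By (12), $\bar Q(j)\ge3H/8$ for all $j\in[\nu]$. Lemma 2(b), applied to $\bar Q-3H/8$, gives a $j$ with $\bar Q(j)\ge3H$. So some state with top $H/2$ has $Q\ge3H$.

Suppose that the current state has $|Q|=a\ge3H$.

- If $Q=a$, make a peak move. The polynomial $2H-\bar Q$ is nonnegative on $[\nu]$ and is at most $-a/3$ at zero. Lemma 2(b) gives a state with $Q\le2H-8a\le-7a$.
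- If $Q=-a$, make a tie move to level $t+1$. The same argument, applied to $2H+\bar Q$, gives a state with $Q\ge7a$.

Each move raises the top by at most $\lambda\nu$. By (6), we can make $d$ such moves with all levels at most $H$. We end at a state with $|Q|\ge3H\cdot7^d$.

On the other hand, (11), Lemma 1 and (6) give
$$|Q|\le2H+6RB\le2H+(4/3)^d.$$
This is a contradiction. Hence (10) fails for every $g\in\mathcal G_B$.

### A.4 One distribution for all networks

The finitely many functionals $f_\ell(g)=\mathbb E_\ell[\kappa+\mu/K^2]$ are convex on the convex set $\mathcal G_B$. So the set of vectors that dominate $(f_\ell(g))_\ell$ for some $g\in\mathcal G_B$ is convex. By A.3, it is disjoint from $\{v:v_\ell<\varepsilon\text{ for all }\ell\}$.

A separating hyperplane has a nonnegative normal, which we scale to a probability vector $\theta$. Then $\sum_\ell\theta_\ell f_\ell(g)\ge\varepsilon$ for all $g\in\mathcal G_B$. Let $\mathcal D$ be the law of $X$ when $\ell$ is drawn from $\theta$. ∎

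## B Proof of Corollary 1

Let $q=1/2$ and $u=g(x)$. We show that both surrogates satisfy
$$\kappa\le\mathcal E,\qquad\mu\le2\mathcal E+3.\tag{13}$$
Theorem 1 then gives $\varepsilon_0\le(1+2/K^2)\,\mathbb E\,\mathcal E+3/K^2$, which proves the corollary for large $K$.

For distributions $P,\hat P$ and an event $S$, data processing gives
$$-P(S)\log\hat P(S)\le\mathrm{KL}(P\|\hat P)+\log2.\tag{14}$$

**Asymmetric softmax.** The first part of (13) follows from (3). For the second part there are two clear cases.

Suppose that $\max_y\eta_y\le1/3$, and let $y$ have the largest class score. Then $\hat\eta_y=\varsigma(u_y-N(u))$, so
$$\mu=(u_y-u_{K+1})_+\le-\log(1-\hat\eta_y)-\log\hat q.$$

Suppose that $\eta_y\ge2/3$ for some $y$. Every class score, and also $N(u)$, is at most $\mathrm{lse}(u_{1:K})=u_y-\log\hat\eta_y$. Hence
$$\mu\le-\log\hat\eta_y-\log(1-\hat q).$$

In both cases, (14) gives
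$$\mu\le\tfrac32(\kappa+\log2)+2\big(\mathrm{kl}(q\|\hat q)+\log2\big)\le2\mathcal E_{\rm as}+3.$$

**Symmetric softmax.** Here $\mathcal E_{\rm ce}=\frac32\mathrm{KL}(\frac23p\,\|\,\mathrm{sm}(u))$. The chain rule gives $\mathcal E_{\rm ce}\ge\kappa$. Since $\frac23p_{a^*}\ge\frac13$, inequality (14) gives
$$\mu\le-\log\mathrm{sm}_{a^*}(u)\le2\mathcal E_{\rm ce}+3\log2.\qquad∎$$

## C Proof of Theorem 2

We use the small-error approximation of AND from [15]. For $0<\delta\le1/2$, there is a real multilinear polynomial of degree at most $\min\{r,C\sqrt{r\log(1/\delta)}\}$ that is within $\delta$ of $\prod_{i\le r}z_i$ on $\{0,1\}^r$. By multilinearity, the same error bound holds on $[0,1]^r$.

**Lemma 4.** Let $f_1,\dots,f_r:[-R,R]\to[0,1]$ be $\Lambda$-Lipschitz, with $\Lambda\ge1$, and let $0<\delta\le1/2$. Then $\prod_if_i(z_i)$ is uniformly within $\delta$ of a ReLU network whose width and path norm are at most
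$$(rR\Lambda/\delta)^{C\min\{r,\sqrt{r\log(1/\delta)}\}}.$$

*Proof.* Extend each $f_i$ by reflection to period $4R$. Replace it by a Fejér mean $\tilde f_i$ of degree $D=\mathrm{poly}(rR\Lambda/\delta)$ with error at most $\delta/(3r)$. These means take values in $[0,1]$, so the product changes by at most $\delta/3$.

Substitute the $\tilde f_i$ into the AND polynomial with error $\delta/3$, and let $k$ be the degree of that polynomial. The result is a trigonometric polynomial bounded by $2$. Each of its frequencies has at most $k$ nonzero coordinates. It is therefore a sum of at most $T=(2Dr+1)^k$ terms $\alpha\cos(\langle\omega,z\rangle+\beta)$, with $|\alpha|\le2$ and $|\langle\omega,z\rangle|\le2rD$ on the domain.

Interpolate each cosine piecewise linearly, with error $\delta/(6T)$. The total width and path norm are polynomial in $rDT/\delta$. ∎

*Proof of Theorem 2.* It suffices to approximate $N(x)$ within $\varepsilon$ by a network $\tilde N$. Indeed, take $g_y=x_y$ and $g_{K+1}=x_{K+1}+\tilde N$. Then $\hat\eta=\eta$, and the expert's logit has error at most $\varepsilon$. So $\mathcal E_{\rm as}\le\varepsilon^2/8$ and $|\hat q-q|\le1/8$. Since (4) preserves maxima, $\mu=0$.

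Let $\xi_1,\dots,\xi_K$ be independent, with the symmetric triangular density $\rho$ on $[-\varepsilon/8,\varepsilon/8]$ and distribution function $\Phi$. Put
$$J=\arg\max_{y\le K}(x_y+\xi_y),\qquad N_y=\log\sum_{i\in[K]\setminus\{y\}}e^{x_i}.$$
As $x_J\ge\max_{y\le K}x_y-\varepsilon/4$, we have $|N_J-N(x)|\le\varepsilon/4$.

Let $G$ be an independent Gumbel variable, with distribution function $\Gamma(t)=\exp(-e^{-t})$ and mean $\gamma$. The classical identity $\Gamma(\tau-N_y)=\prod_{i\ne y}\Gamma(\tau-x_i)$ gives
$$F_x(\tau):=\Pr(N_J+G\le\tau)=\sum_{y\le K}\int_{-R-1}^{R+1}\rho(v-x_y)\prod_{i\in[K]\setminus\{y\}}\Phi(v-x_i)\,\Gamma(\tau-x_i)\,dv.$$

Take $S=R+\log K+C\log(1/\varepsilon)$. Clipping $N_J+G$ to $[-S,S]$ changes its mean by at most $\varepsilon/4$, because $G$ has exponentially decaying tails. Therefore
$$\Big|N(x)-\Big(S-\gamma-\int_{-S}^SF_x(\tau)\,d\tau\Big)\Big|\le\varepsilon/2.$$

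The integrand is $\mathrm{poly}(K/\varepsilon)$-Lipschitz in $(v,\tau)$, uniformly in $x$. A Riemann sum with $\mathrm{poly}(KR/\varepsilon)$ terms thus has error at most $\varepsilon/4$. Each term is a polynomially bounded multiple of a product of $K$ univariate functions. After $\rho$ is divided by its maximum, these functions take values in $[0,1]$ and are $O(1/\varepsilon)$-Lipschitz.

Apply Lemma 4 to each term, with $r=K$ and $\delta=1/\mathrm{poly}(KR/\varepsilon)$, so that the further error is at most $\varepsilon/4$ in total. This gives the stated width and norm. ∎

## D Proof of Proposition 1

Put $v_y=u_{K+1}-u_y$ and
$$r_y(z)=\frac1z+(1-z)v_y=1+(1-z)\Big(\frac1z+v_y\Big).\tag{15}$$

**(i)** Since $K\ge2$, any solution has $r_y(\hat q)>1$ for all $y$. So $\hat q$ lies in the nonempty interval
$$I=\{z\in(0,1):1/z+v_y>0\text{ for all }y\}=(0,z_*).$$
On $I$,
$$-r_y'(z)=\frac1{z^2}+v_y>\frac{1-z}{z^2}>0.\tag{16}$$
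Thus $\sum_y1/r_y$ is strictly increasing on $I$. It tends to $0$ as $z\to0$. As $z\to z_*$, some $r_y$ tends to $1$ and all the others stay finite, so the limit exceeds $1$. The sum therefore equals $1$ at exactly one point.

The implicit function theorem gives analyticity. Any interior pair $(\hat\eta,\hat q)$ is attained, by solving (5) for the gaps $v_y$.

**(ii)** By (5), $1/\psi^{\rm ig}_a-1/\psi^{\rm ig}_b=(1-\hat q)(u_b-u_a)$ for all $a,b\in[K+1]$.

**(iii)** Write $r_y=r_y(\hat q)$, and note that $|v_y|\le2A$. Some $r_y$ is at most $K$, so $1/\hat q\le K+2A$. It follows that every $r_y$ is at most $K+4A$. Some $r_y$ is at least $2$, so (15) gives $1\le(1-\hat q)(K+4A)$. Thus $\hat\eta_y$, $\hat q$ and $1-\hat q$ are all at least $1/(K+4A)$, which bounds the loss.

Differentiate in a direction with $\|\dot u\|_\infty\le1$, so that $\|\dot v\|_\infty\le2$. Writing $\dot q$ for the derivative of $\hat q$, we have
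$$\dot r_y=-(\hat q^{-2}+v_y)\,\dot q+(1-\hat q)\,\dot v_y,\qquad\sum_y\hat\eta_y^2\,\dot r_y=0.$$
By (16), $|\dot q|\le2\hat q^2$, and then $|\dot r_y|\le4+4A$. The derivative of the loss is thus at most $4+4A+2(K+4A)\le12(K+A)$ in absolute value. ∎

## E Proof of Theorem 3

We first truncate the optimal scores so that they are polynomially bounded. Put $\delta=\varepsilon/8$ and $T=K/\delta^4$. Let $\tilde q$ be $q(x)$ clipped to $[\delta,1-\delta]$, and let
$$\tilde r_y=1+\sum_{i\in[K]\setminus\{y\}}\min\{e^{x_i-x_y},T\}.$$
Either $\tilde r_y=1/\eta_y$ or $T\le\tilde r_y\le1/\eta_y$. Hence
$$1\le\sum_y1/\tilde r_y\le1+\delta^4.\tag{17}$$
Define
$$\tilde u_{K+1}=0,\qquad\tilde u_y=\frac1{\tilde q}-\frac{\tilde r_y-1}{1-\tilde q}.$$
For these scores, (15) gives $r_y(\tilde q)=\tilde r_y>1$, so $\tilde q\in I$. At $z=\tilde q-\delta^3$,
$$r_y(z)-\tilde r_y=\delta^3\Big(\frac{1-z}{z\tilde q}+\frac{\tilde r_y-1}{1-\tilde q}\Big).$$
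The bracket lies between $\delta\tilde r_y$ and $2\tilde r_y/\delta^2$. Therefore
$$(1+\delta^4)\,\tilde r_y\le r_y(z)\le(1+2\delta)\,\tilde r_y.$$

By (17) and monotonicity, the estimate $(\hat\eta,\hat q)=\psi^{\rm ig}(\tilde u)$ has $z\le\hat q\le\tilde q$. Consequently,
$$\frac{\eta_y}{\hat\eta_y}\le1+2\delta,\qquad\frac q{\hat q}\le\frac1{(1-\delta)(1-\delta^2)}\le1+2\delta,\qquad\frac{1-q}{1-\hat q}\le\frac1{1-\delta}\le1+2\delta.$$
So the scores $\tilde u$ have $\mathcal E_{\rm ig}\le4\delta=\varepsilon/2$.

Each $\tilde u_y$ is a signed sum of $K$ terms. Each term is a function of $x_{K+1}$, possibly multiplied by a function of one difference $x_i-x_y\in[-2R,2R]$. These univariate functions are nonnegative, and their values and Lipschitz constants are at most $\mathrm{poly}(K/\varepsilon)$.

Apply Lemma 4, rescaled, with $r\le2$. For any $0<\zeta\le1/2$, it gives a ReLU network $g$ with $\|g-\tilde u\|_\infty\le\zeta$ whose width and path norm are $\mathrm{poly}(KR/(\varepsilon\zeta))$. By Proposition 1(iii), a choice $\zeta=1/\mathrm{poly}(K/\varepsilon)$ changes the loss by at most $\varepsilon/2$. ∎

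## F Proofs of Proposition 2 and Corollary 2

*Proof of Proposition 2.* Fix $x$. Put $\hat p=\psi^{\rm ig}(g(x))$, $\alpha=\|\hat\eta-\eta\|_1$ and $\beta=|\hat q-q|$. Pinsker's inequality gives $\mathcal E_{\rm ig}\ge\alpha^2/2+2\beta^2$.

The chosen action $\hat a$ maximizes $\hat p$. If it differs from an optimal action $a^*$, the conditional regret is at most
$$|\hat p_{a^*}-p_{a^*}|+|\hat p_{\hat a}-p_{\hat a}|.$$
If both actions are classes, this is at most $\alpha\le\sqrt{2\mathcal E_{\rm ig}}$. Otherwise it is at most $\alpha/2+\beta\le\sqrt{\mathcal E_{\rm ig}}$. The first case also applies to the classifier, by Proposition 1(ii). Jensen's inequality completes the proof. ∎

*Proof of Corollary 2.* Each coordinate of a ReLU network in $\mathcal G_B$ lies in $B$ times the absolutely convex hull of the units with $|b|+\|w\|_1\le1$. It is therefore bounded by $RB$. On $n$ samples, the class of these coordinates has Rademacher complexity $O(RB\sqrt{\log K/n})$ [18].

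By vector contraction [19], a loss that is $L$-Lipschitz in the Euclidean norm has complexity at most $\sqrt2L$ times the sum of the coordinate complexities. Proposition 1(iii) gives $L=12(K+RB)$ and bounds the loss.

By symmetrization and McDiarmid's inequality, polynomially many samples make the empirical and true risks agree within $\varepsilon/2$ on all of $\mathcal G_B$, with probability at least $1-\delta$. Comparing $\hat g$ with the network of Theorem 3 gives the claim. ∎

## G Limitations

The separation is asymptotic in $K$, and its constants are far from practical. It concerns networks with one hidden layer. The logit range $4K^3$ has not been optimized, although the example in Section 3 shows that Theorem 1 needs $R=\Omega(\sqrt K)$.

Theorem 1 measures failure by cross-entropy and wrong-side margin, both of which are unbounded. It gives a constant lower bound on surrogate excess risk, but not on the average 0-1-deferral regret of a trained model. It makes no claim about one-versus-all estimators.

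Corollary 2 is a statistical guarantee. We do not claim that $L_{\rm ig}$ can be minimized efficiently, and we have not tested it experimentally.
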